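# Recognizing the Orbits of Permutation Groups in Expected Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference treats all states in an orbit of a symmetry group as one state. An orbital Markov chain moves freely within an orbit, but it cannot name that orbit or measure its size. Doing so is the string canonization problem, which is at least as hard as graph isomorphism. We prove that, for every permutation group, this problem is solvable in expected polynomial time when the state is drawn from a model whose interactions have bounded total strength at each variable. This covers uniformly random states, arbitrary states perturbed by noise of constant rate, and the states of a Gibbs sampler for such a model after a single sweep. The lumped chain can therefore be computed exactly along a run, whether or not the sampler has mixed. The result extends the classical theorem on canonical forms of random graphs from one family of groups to all permutation groups.

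## 1 Introduction

A group of symmetries of a graphical model partitions its states into orbits, and states in one orbit have equal probability. Niepert [24] introduced orbital Markov chains, which follow each step of a sampler by a random symmetry. They need only generators of the group. He proposed them as a way to obtain the benefits of lumping without computing the partition, which is usually too large to write down.

Many tasks need only the part of the partition that a chain visits. One may want to know whether an orbit has been seen before, how much probability it carries, or whether two states lie in the same orbit, as in the coupling of [24]. Each question is answered by computing a canonical representative of the orbit together with its stabilizer. Later lifted algorithms either restrict the group so that this is easy [25] or call a graph isomorphism solver [17]. For arbitrary groups, the known bound is Babai's quasipolynomial one [2, 3].

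The states met in probabilistic inference are random. For the symmetric group acting on pairs, a random state is a random graph, and random graphs are easy to canonize [4, 5]. We show that the same holds for every permutation group, and for a large class of dependent and adversarially biased distributions (Theorem 4.1). The algorithm is deterministic and correct on all inputs. Only its running time depends on the distribution.

The proof has three parts. First, every large transitive group has a block system of one of three kinds. Second, when the group acts on the blocks in a sufficiently restricted way, a random state almost always gives distinct names to the members of a small set of group elements, which breaks the symmetry. Third, when the blocks are exchangeable, either the group is close to a wreath product or the contents of the blocks are so varied that they can be sorted.

## 2 Background and Related Work

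### 2.1 Permutation Groups

Let $\Omega$ be an ordered set of $n$ binary variables. A permutation $g$ acts on a state $x\in\{0,1\}^\Omega$ by $x^g(v^g)=x(v)$. For a group $G$ we write $x^G$ for the orbit, $G_x$ for the stabilizer, $G'$ for the commutator subgroup, and $G^B$ for the group induced on an invariant set $B$.

To *canonize* $x$ under $G$ is to output a state $x^*\in x^G$ that depends only on $G$ and $x^G$, an element $g\in G$ with $x^g=x^*$, and generators of $G_{x^*}$. This also gives the orbit size $|G|/|G_{x^*}|$.

A *block system* of a transitive group is an invariant partition into at least two blocks. The group is *primitive* if the partition into singletons is its only block system. The groups $A_m$ and $S_m$ acting on $m$ points are the *giants*. An element $(g_1,\dots,g_m;\sigma)$ of the wreath product $H\wr S_m$ sends $(v,i)\in B\times[m]$ to $(v^{g_i},i^\sigma)$. We call the $g_i$ its *coordinates*, and identify $S_m$ with the elements whose coordinates are trivial.

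Orders, membership, block systems, pointwise stabilizers, kernels and preimages of actions, commutator subgroups, and composition series are computable in deterministic polynomial time [26]. So are the least element of a coset, a generating set that depends only on the group, and the least image of an *injective* labeling of the points. We always use such generating sets and coset representatives.

We need five published results. Several depend on the classification of finite simple groups.

**(G1)** [2, 3] Canonization is possible in time $\exp((\ln n)^{O(1)})$.

**(G2)** [2, Unaffected Stabilizers Lemma] Let $G$ have degree $n$, let $k>\max(8,2+\log_2 n)$, and let $\varphi:G\to S_k$ be a homomorphism whose image contains $A_k$. Let $U$ be the set of points $v$ with $\varphi(G_v)\ge A_k$. Then the image of the pointwise stabilizer of $U$ contains $A_k$.

**(G3)** [10, Theorems 5.2A and 5.2B] Fix $c$ and let $m$ be large. A subgroup of index at most $m^c$ in $S_m$ preserves a set of bounded size and contains the alternating group on its complement.

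**(G4)** [19, 22] Let $P$ be primitive of degree $m$ and not a giant. Then $|P|<50m^{\sqrt m}$. Either every nonidentity element moves at least $m/3$ points, or $P$ is a *Cameron group*. The latter means that $A_k^r\le P\le S_k\wr S_r$ with $k\ge5$, acting on $r$-tuples of $\ell$-subsets of $[k]$, where $1\le \ell\le k/2$.

**(G5)** [18] A simple group of degree $m$ and order greater than $m^9$ is alternating or classical. Its natural set or vector space has size $m^{O(1)}$ and can be constructed, with the action of the group, in polynomial time.

### 2.2 Soft Distributions

Let $\partial_u f$ be the change in $f$ when variable $u$ is switched from $0$ to $1$. For a positive distribution $\pi$, put $\kappa(u,v)=\max_x|\partial_u\partial_v\ln\pi(x)|$. We call $\pi$ *$\beta$-soft* if, for every $u$,
$$\max_x|\partial_u\ln\pi(x)|\le\beta\qquad\text{and}\qquad\sum_{v\ne u}\kappa(u,v)\le\beta .$$
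This property is preserved by permuting variables, negating variables, and conditioning on their values. Given all other variables, a variable takes each value with probability at least $p=1/(1+e^\beta)$.

**Example 2.1.** A set of weighted clauses is $\beta$-soft if $\sum_{f\ni u}|w_f|\,|f|\le\beta$ for each variable $u$, where $|f|$ is the length of clause $f$. Examples are Ising models of bounded degree at any fixed temperature, and Markov logic networks whose weights are scaled by the number of groundings per atom [23]. Flipping the bits of an arbitrary random state independently with probability $p$ gives a mixture of $\beta$-soft distributions.

Throughout, $\beta$ is fixed and constants may depend on it. The following estimate is proved in Appendix B.

**Lemma 2.2.** *There is $\gamma\in(0,1)$ such that the Hamming weight of a $\beta$-soft state on $b\ge1$ variables takes each value with probability at most $(1+b)^{-2\gamma}$.*

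We set $\varepsilon=\gamma/20$ and let $n_0$ be a sufficiently large constant.

### 2.3 Canonical Forms in Logic and Probability

Luks [20] and Babai and Luks [6] gave polynomial algorithms for groups with bounded nonabelian composition factors; see also [14]. Our recursion is built from their reductions.

Previous average-case results concern particular actions. They include random graphs [4, 5], random hypergraphs [9], and randomly perturbed graphs [1, 13]. For graphs, [1] allows much less noise than we do. We know of no earlier polynomial bound for arbitrary groups, even for uniform states.

Cameron [8] showed that almost all states have trivial stabilizer in a large primitive group other than a giant. Theorem 3.3 is an algorithmic counterpart. Its proof uses a Halász-type estimate [16], obtained by the Hölder argument found in [12], and Mader's argument on minimal cuts [21]. The third case of Theorem 3.1 resembles a structure found for infinite groups by Falque and Thiéry [11]. Theorem 3.4 is related to the bounds on numbers of orbits in [7] and on normalizers of transitive groups in [15].

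## 3 Symmetries of Random States

We first divide transitive groups into three kinds. Here $m$ is the number of blocks and $P$ is the group induced on them.

**Theorem 3.1.** *Given a transitive group $G$ of degree $n>n_0$, one can find in polynomial time a block system of one of the following kinds.*

1. ***Coarse:*** *$2\le m\le n^\varepsilon$.*
2. ***Rigid:*** *$m>n^\varepsilon$, and either $P$ is primitive and not a giant, or the blocks form an $m_1\times m_2$ grid with $m_1,m_2>n^\varepsilon$ and $A_{m_1}\times A_{m_2}\le P\le S_{m_1}\times S_{m_2}$.*
3. ***Exchangeable:*** *$m>n^\varepsilon$, and one also finds an identification $\Omega=B\times[m]$ and transitive groups $L\trianglelefteq H$ on $B$ such that:*
   - *$G\le H\wr S_m$, and the coordinates of each element of $G$ lie in a single coset of $L$;*
   - *$G$ contains $A_m$, and contains $(a,a^{-1},1,\dots,1)$ for every $a\in L$.*

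In the third case, the commutator of $(a,a^{-1},1,\dots)$ and $(c,1,c^{-1},\dots)$ is $([a,c],1,\dots,1)$. Hence $G$ contains every element of $L^m$ whose coordinates have their product in $L'$. Writing $W=L\wr S_m$, we obtain
$$|G:G\cap W|\le|H:L|,\qquad |W:G\cap W|\le 2|L:L'|. \tag{1}$$

**Example 3.2.** Arrange the variables in a matrix with many rows. If there are three columns, and both rows and columns may be permuted, the columns form a coarse system. For a square matrix with these symmetries, the entries form a rigid system. If the rows of a square matrix may be permuted and each may be rotated separately, the rows form an exchangeable system with $L=H$ cyclic.

A rigid system can be resolved with one random bit per block.

**Theorem 3.3.** *For a rigid system there is a deterministic procedure that, given $P$ and $y\in\{0,1\}^m$, either fails or returns a nonempty set $\Lambda(y)\subseteq P$ with*
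$$|\Lambda(y)|\le m,\qquad \Lambda(y^g)=g^{-1}\Lambda(y)\quad(g\in P).$$
*Failure depends only on the orbit of $y$. If $y$ is $\beta$-soft, the expected running time is $m^{O(1)}$ and the failure probability is at most $\exp(-(\ln m)^{(\ln\ln m)/10})$.*

An exchangeable system cannot always be resolved in this way, since many blocks may have equal contents. By (1), the group is close to a wreath product if $|H:L'|$ is small. The next theorem shows that equivalent contents are rare if this index is large.

**Theorem 3.4.** *There is a constant $C_0$ with the following property. If $N$ is a transitive normal subgroup of $G$, then every $G$-orbit has probability at most $|G:N'|^{-1/C_0}$ under every $\beta$-soft distribution.*

Transitivity of $N$ is needed, as $G=S_n$ and $N=1$ show. The three theorems are proved in Appendices A–C.

## 4 Lumping Orbital Markov Chains

We can now state the main result.

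**Theorem 4.1.** *For every $\beta$ there is a deterministic algorithm that canonizes any state $x$ under any permutation group $G$ given by generators. If $x$ is drawn from a mixture of $\beta$-soft distributions, its expected running time is bounded by a polynomial in the input length. The polynomial depends only on $\beta$, and the distribution need not be $G$-invariant.*

### 4.1 The Algorithm

We use four reductions.

*Chaining.* Suppose $G$ preserves each part of an ordered partition. Canonize the state on the first part, apply a preimage in $G$ of the resulting permutation, and replace $G$ by the preimage of the stabilizer. Continue with the next part.

*Branching.* Let $K\le G$, and let $\Lambda(x)$ be a nonempty set of cosets $gK$ with $\Lambda(x^h)=h^{-1}\Lambda(x)$ for all $h\in G$. Canonize $x^g$ under $K$ for each of these cosets and keep the least result $x^*$. The elements of these cosets that send $x$ to $x^*$ form a set closed under left multiplication by $G_x$. They are therefore all such elements of $G$, which gives the stabilizer.

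*Sorting.* Let $K$ be the kernel of the action on a block system. Suppose each block has a key that depends only on its contents and moves with it under $G$. Every ordering of the blocks by nondecreasing key is an injective labeling. The elements taking this labeling to its least image form one coset of $K$. The cosets so obtained are a set $\Lambda(x)$ suitable for branching.

*Descending.* Let $K\le W$, and suppose $x$ has been canonized under $W$, with $x^g=x^*$. The orbits of $W_{x^*}$ on the cosets $wK$ correspond to the $K$-orbits inside $x^W$. Choose the least coset $w_0K$ in the orbit of $g^{-1}K$ and output $(x^*)^{w_0}$. The same action on cosets gives the transporting element and the stabilizer. This takes time polynomial in $n$ and $|W:K|$.

The algorithm uses exhaustive search if $n\le n_0$, and chains over the orbits on $\Omega$ if $G$ is intransitive. Otherwise it applies Theorem 3.1 and distinguishes four cases.

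1. **Coarse.** Sort the blocks by Hamming weight.
2. **Rigid.** Apply Theorem 3.3 to the vector of parities of the blocks, and regard its output as a set of cosets of the kernel. If it fails, canonize $x$ by (G1) and stop.
3. **Exchangeable, $|H:L'|>m^{2C_0}$.** Canonize each block under $H$, and sort by the results.
4. **Exchangeable, $|H:L'|\le m^{2C_0}$.** Branch over all cosets of $G\cap W$ in $G$. In each branch, canonize under $W=L\wr S_m$ and descend to $G\cap W$.

In cases 1–3, branch over the cosets obtained and chain over the blocks under the kernel. In case 4, canonization under $W$ consists of canonizing each block under $L$ and putting the results in order. The stabilizer is generated by the stabilizers within the blocks and the exchanges of equal blocks.

A recursive call may depend on the very bits it is asked to canonize. In each case, however, those bits select the call from a short list determined by the remaining bits. Appendix D uses this to bound the running time.

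### 4.2 Computing the Lumped Chain

Let $\pi$ be $G$-invariant. The single-site Gibbs sampler with a uniformly chosen site then induces a Markov chain on the orbits, called the *lumped chain*. An *orbital sweep* resamples all variables once, in a fixed order, and then applies a random element of $G$. It preserves $\pi$.

**Corollary 4.2.** *Let $\pi$ be a $G$-invariant model given by weighted clauses, with $\sum_{f\ni u}|w_f|\,|f|^2$ bounded by a constant for every $u$. Let $x$ be the state after any positive number of orbital sweeps from any initial state. The following take expected polynomial time:*

*(a) computing a canonical representative, the size, and the unnormalized probability of $x^G$;*

*(b) computing the row of the lumped transition matrix at $x^G$;*

*(c) deciding whether $x'\in x^G$, even if $x'$ is chosen by an adversary who sees $x$.*

Probabilities are returned as explicit expressions in the clause weights. No assumption on the mixing time is made. The proof is in Appendix E.

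## 5 Discussion

For soft models, recognizing orbits has polynomial expected cost whatever the symmetry group is. This does not make inference easy, since a chain may mix slowly and there may be exponentially many orbits. The exponent and the constant $n_0$ in our algorithm are large, and we make no claim of practical efficiency.

Some lower bound on the noise is to be expected. At flip rate $n^{-\delta}$, an arbitrary instance on $n^{\delta/2}$ variables, padded with fixed points, is usually left untouched. A polynomial bound at that rate would give a randomized polynomial algorithm for graph isomorphism. The intermediate rates remain open. The theorem also does not cover hard clauses, or the distribution giving equal mass to all orbits that is used in [17].

## References

[1] M. Anastos, M. Kwan, and B. Moore. Smoothed analysis for graph isomorphism. In *STOC*, 2025.

[2] L. Babai. Graph isomorphism in quasipolynomial time. In *STOC*, 2016. Full version arXiv:1512.03547.

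[3] L. Babai. Canonical form for graphs in quasipolynomial time: preliminary report. In *STOC*, 2019.

[4] L. Babai, P. Erdős, and S. Selkow. Random graph isomorphism. *SIAM J. Comput.*, 9, 1980.

[5] L. Babai and L. Kučera. Canonical labelling of graphs in linear average time. In *FOCS*, 1979.

[6] L. Babai and E. M. Luks. Canonical labeling of graphs. In *STOC*, 1983.

[7] L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *J. Combin. Theory Ser. A*, 66, 1994.

[8] P. J. Cameron. Regular orbits of permutation groups on the power set. *Discrete Math.*, 62, 1986.

[9] D. Chakraborti, A. Frieze, S. Haber, and M. Hasabnis. Isomorphism for random $k$-uniform hypergraphs. *Inform. Process. Lett.*, 166, 2021.

[10] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[11] J. Falque and N. M. Thiéry. Classification of P-oligomorphic groups, conjectures of Cameron and Macpherson. Preprint, 2020.

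[12] A. Ferber, V. Jain, and Y. Zhao. On the number of Hadamard matrices via anti-concentration. *Combin. Probab. Comput.*, 31, 2022.

[13] J. Gaudio, M. Z. Rácz, and A. Sridhar. Average-case and smoothed analysis of graph isomorphism. *Ann. Appl. Probab.*, 2025.

[14] M. Grohe, D. Neuen, and P. Schweitzer. A faster isomorphism test for graphs of small degree. In *FOCS*, 2018.

[15] R. M. Guralnick, A. Maróti, and L. Pyber. Normalizers of primitive permutation groups. *Adv. Math.*, 310, 2017.

[16] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

[17] S. Holtzen, T. Millstein, and G. Van den Broeck. Generating and sampling orbits for lifted probabilistic inference. In *UAI*, 2019.

[18] W. M. Kantor. Sylow's theorem in polynomial time. *J. Comput. System Sci.*, 30, 1985.

[19] M. W. Liebeck and J. Saxl. Minimal degrees of primitive permutation groups, with an application to monodromy groups of covers of Riemann surfaces. *Proc. London Math. Soc.*, 63, 1991.

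[20] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.*, 25, 1982.

[21] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. *Math. Ann.*, 191, 1971.

[22] A. Maróti. On the orders of primitive groups. *J. Algebra*, 258, 2002.

[23] H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. Domain-size aware Markov logic networks. In *AISTATS*, 2019.

[24] M. Niepert. Markov chains on orbits of permutation groups. In *UAI*, 2012.

[25] M. Niepert and G. Van den Broeck. Tractability through exchangeability: a new perspective on efficient probabilistic inference. In *AAAI*, 2014.

[26] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

## A Proof of Theorem 3.1

Choose blocks $B_1,\dots,B_m$ on which $G$ acts primitively, and let $\varphi:G\to S_m$ be this action. We may assume that $m>n^\varepsilon$ and that $\varphi(G)$ is a giant.

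**Point stabilizers.** For $v\in\Omega$, the group $\varphi(G_v)$ has index at most $2n\le2m^{1/\varepsilon}$ in $S_m$. By (G3), the complement $I(v)$ of its largest orbit has bounded size, and $\varphi(G_v)$ contains the alternating group on that orbit.

The map $v\mapsto I(v)$ is equivariant. If $\ell=|I(v)|\ge2$, its fibers form a block system on which $G$ acts as $A_m$ or $S_m$ on $\ell$-subsets. This system is rigid. We may therefore assume that $I(v)=\{i\}$ for $v\in B_i$.

**Elements of small support.** Let $k$ be the least integer above $\max(8,2+\log_2n)$. Since $n>n_0$, we have $m\ge2k$. For a $k$-set $I\subseteq[m]$, apply (G2) to the subgroup preserving each block outside $I$, with its action on $I$. Every point in those blocks belongs to the set $U$ of (G2). Hence every even permutation of $I$ is induced by an element that fixes all other blocks pointwise.

Suppose $g$ and $g'$ are supported on sets of blocks that have only $B_i$ in common, and both move $B_i$ to another block. Direct evaluation shows that $g^{-1}g'^{-1}gg'$ consists of the cycles
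$$(v\ \ v^{g'}\ \ v^g),\qquad v\in B_i. \tag{2}$$
Call such an element a *pure cycle*. Using two $k$-sets that meet in one index, we find a pure cycle on any ordered triple of blocks.

Take a pure cycle $\tau$ on $(1,2,3)$ and use it to identify $B_2$ and $B_3$ with $B=B_1$. For $j\ge4$, take a pure cycle $\tau_j$ on $(1,j,j')$ with $j'\notin\{1,2,3,j\}$, and use it to identify $B_j$ with $B$. By (2), the commutator of $\tau$ and $\tau_j$ is a 3-cycle on $\{1,2,j\}$ with trivial coordinates. These elements and $\tau$ generate $A_m$. Thus $A_m\le G$.

**The groups $H$ and $L$.** Let $H$ be the group induced on $B_1$ by its setwise stabilizer. It is transitive. Let $K_3$ consist of the elements of $\ker\varphi$ supported on the first three blocks, and let $L=K_3^{B_1}$.

Multiplying by elements of $A_m$ turns any coordinate of any element of $G$ into the first coordinate of an element preserving each of $B_1,B_2,B_3$. Such an element normalizes $K_3$. Hence $G\le H\wr S_m$ and $L\trianglelefteq H$.

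Let $e\in K_3$ have first coordinate $a$, and let $e'$ be its conjugate by $(1\,4\,5)$. Then $ee'^{-1}=(a,1,1,a^{-1},1,\dots)$. Conjugation by $A_m$ moves the two nontrivial coordinates to any two positions.

Let $g=(g_1,\dots,g_m;\sigma)\in G$. The element
$$g^{-1}(i\,j\,l)\,g\cdot(i^\sigma\,j^\sigma\,l^\sigma)^{-1}$$
lies in $\ker\varphi$, is supported on three blocks, and has $g_i^{-1}g_j$ as a coordinate. Hence $g_i^{-1}g_j\in L$. If $L$ is transitive, the system is exchangeable.

**Intransitive $L$.** The sets $O\times[m]$, for $L$-orbits $O$, now form a block system. Coarsen it until the action is primitive. We are done unless this action is a giant of degree $m'>n^\varepsilon$.

In that case, the intersections of the two systems form an $m\times m'$ grid. The induced group lies in $S_m\times S_{m'}$, contains $A_m\times1$, and projects to a giant in the second factor. It therefore contains $A_m\times A_{m'}$, so the grid is rigid.

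All constructions use only the polynomial-time operations of Section 2.1. ∎

## B Proofs of Lemma 2.2 and Theorem 3.3

### B.1 Anticoncentration

We identify a multilinear monomial with its set of variables.

**Lemma B.1.** *Let $y$ be $\beta$-soft, and let $F$ be a vector of multilinear integer polynomials of degree at most $k$. Suppose there are $M$ batches of $\rho$ sets, all of size $k$ and pairwise disjoint, such that:*

1. *the sum of $\kappa(u,v)$ over pairs lying in different sets is at most $1$;*
2. *no monomial of $F$ meets two of the sets;*
3. *within each batch, the coefficient vectors of the $\rho$ sets in $F$ are linearly independent.*

*Then $F(y)$ takes each value with probability at most $e^2(p^kM)^{-\rho/2}$.*

*Proof.* Condition on all variables outside the sets. For a set $A$, let $\nu_A$ be the conditional law of $y_A$ when all other sets are zero. Switch on the variables one at a time. By condition 1, the log-probability differs from $\sum_A\ln\nu_A(y_A)$ by a constant plus an error of absolute value at most $1$. The conditional law is therefore at most $e^2\prod_A\nu_A$. We work with this product, in which each pattern on a set has probability at least $q=p^k$.

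By condition 2, $F$ is a constant plus $\sum_A\xi_A(y_A)$, where $\xi_A(0)=0$. The coefficient vector of $A$ is the $k$-fold mixed difference of $\xi_A$, and so is a linear combination of its values. By condition 3 and multilinearity of the exterior product, we can choose a value $d_A$ of each $\xi_A$ so that these vectors are independent within every batch.

Using the two values $0$ and $d_A$, we get
$$|\mathbb E\,e^{2\pi i\langle\theta,\xi_A\rangle}|\le\psi(\langle\theta,d_A\rangle),\qquad \psi(u)=1-2q+2q|\cos\pi u| .$$
For uniform $\theta$ on the torus, the numbers $\langle\theta,d_A\rangle$ in one batch are independent and uniform modulo $1$. Fourier inversion and Hölder's inequality over the $M$ batches bound every point probability by $(\int_0^1\psi^M)^\rho$. For $|u|\le1/2$ we have $\psi(u)\le e^{-8qu^2}$, so the integral is at most $(qM)^{-1/2}$. ∎

*Proof of Lemma 2.2.* Let $M=\lfloor(b/(1+\beta))^{1/3}\rfloor$. Each variable has at most $\beta M^2$ partners with $\kappa>M^{-2}$. Greedily choose $M$ variables containing no such pair. Lemma B.1 with $k=\rho=1$ gives the bound $O(b^{-1/6})$. Conditioning on all variables but one gives the bound $1-p$ for every $b$. Together these prove the lemma. ∎

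### B.2 Distinguishing Two Actions

Let $\Gamma$ be the set of $m$ blocks. For a tuple $\tau=(\tau_0,\dots,\tau_t)$ of permutations of $\Gamma$, let $[\tau,y]$ be the isomorphism type of the structure $(\Gamma;\tau_0,\dots,\tau_t,y)$.

This type has a code computable in polynomial time. In each component, run a breadth-first search from every starting point, using the permutations in order, and keep the least description. Then sort the descriptions of the components.

From now on $S$ is an integer with $S_0\le S\le(\ln\ln m)^2$, where $S_0$ is a large constant, and $t=20S^3$. Since $n>n_0$, we may take $m$ as large as needed.

Given two permutations $h,h'$ and a tuple $\tau$ with $\tau_0=h$, call $v$ a *witness* if $v^h\notin\{v,v^{h'}\}$ and the orbit of $v$ under $\langle\tau\rangle$ has more than $S$ points.

**Lemma B.2.** *Suppose there are at least $m^\varepsilon$ witnesses. For every tuple $\tau'$ with $\tau'_0=h'$ and every $\beta$-soft $y$,*
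$$\Pr\big([\tau,y]=[\tau',y]\big)\le m^{-\varepsilon\,1.3^S/20}.$$

*Proof.* **Choosing statistics.** For each witness $v$, choose words $w_0,\dots,w_S$ in the entries of $\tau$ that send $v$ to distinct points. Take $w_0$ empty and $w_1=\tau_0$, and obtain each later word by appending one letter to an earlier word. There are at most $(S(t+1))^S=m^{o(1)}$ such lists. Hence a set $D$ of at least $m^{\varepsilon/2}$ witnesses shares one list.

Put $a_i=w_i(\tau)$ and $a'_i=w_i(\tau')$. For each of the $2^S$ sets $J\subseteq\{0,\dots,S\}$ containing $0$, define
$$F_J(y)=\sum_{u\in\Gamma}\prod_{i\in J}y(u^{a_i})-\sum_{u\in\Gamma}\prod_{i\in J}y(u^{a'_i}),$$
made multilinear using $y(u)^2=y(u)$. If the two structures are isomorphic, every $F_J$ vanishes.

**Many monomials survive.** For $v\in D$, let $A(v,J)=\{v^{a_i}:i\in J\}$. Say that $(v,J)$ *survives* if no $u$ satisfies $\{u^{a'_i}:i\in J\}=A(v,J)$. In that case $A(v,J)$ has positive coefficient in $F_J$.

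Fix $v$. Since $0\in J$, a point $u$ that prevents survival is one of the $S+1$ points $v^{a_j}$. For each of these, define a partial map $\phi_u$ on the indices by
$$u^{a'_i}=v^{a_{\phi_u(i)}}.$$
The point $u$ prevents survival exactly when $J$ is a union of cycles of $\phi_u$.

No $\phi_u$ is the identity: $\phi_u(0)=0$ forces $u=v$, and then $\phi_u(1)\ne1$. Thus every $\phi_u$ has at most $S$ cycles and excludes at most $2^{S-1}$ sets $J$.

Each index is fixed by at most one $\phi_u$, since $a'_i$ is a permutation. All but at most one of the maps therefore have at most $(S+1)/2$ fixed indices, and hence at most $3(S+1)/4$ cycles. The total number of excluded sets is at most
$$2^{S-1}+(S+1)2^{3(S+1)/4}\le\tfrac23\,2^S .$$

By averaging, at least $2^S/6$ sets $J$ survive for at least $|D|/6$ points $v$. Among them choose a family $\mathcal J$ of at least $2^S/(6(S+1))$ sets of a common size $k$. Let $F=(F_J)_{J\in\mathcal J}$.

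**A monomial occurs in few statistics.** A $k$-set $A$ can occur in $F_J$, with $J\in\mathcal J$, only if one of the maps $i\mapsto u^{a_i}$ and $i\mapsto u^{a'_i}$ is a bijection from $J$ to $A$ for some $u\in A$. For a given map, the number of such $J$ is at most a product of fiber sizes whose sum is at most $S+1$. Thus $A$ occurs in at most
$$R=2(S+1)\,3^{(S+1)/3}$$
of the statistics. Put $\rho=\lceil1.3^S\rceil$. Since $1.3<2/3^{1/3}$, we have $\rho R<|\mathcal J|$.

**Choosing batches.** Let $M=\lfloor m^{\varepsilon/8}\rfloor$. Call two points *linked* if they lie in a common set $\{u^{a_i}:0\le i\le S\}$ or $\{u^{a'_i}:0\le i\le S\}$, or if their value of $\kappa$ exceeds $(M\rho k)^{-2}$. Every point is linked to itself and to $O(M^2\rho^2S^2)$ points in all.

Choose $M$ batches of $\rho$ sets greedily. At each step, take $J\in\mathcal J$ such that no earlier set of the current batch occurs in $F_J$. Then take a surviving $A(v,J)$ with no link to any set chosen before. This is possible because links exclude only
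$$O(M^3\rho^3S^4)=m^{3\varepsilon/8+o(1)}<|D|/6$$
points $v$.

The coefficient vectors in each batch form a triangular system with nonzero diagonal. All three conditions of Lemma B.1 hold. Since $p^kM=m^{\varepsilon/8-o(1)}$, that lemma gives the stated bound. ∎

### B.3 A Small Set of Symmetries

We construct a set $\mathcal C$ of $m^{O(1)}$ nonidentity elements of $P$ that is closed under conjugation and generates a transitive group.

For a grid, take all 3-cycles of rows and all 3-cycles of columns. For primitive $P$, find a simple subnormal subgroup $T$ from a composition series. Let $\mathcal C$ consist of the $P$-conjugates of:

- all nonidentity elements of $T$, if $|T|\le m^9$;
- a 3-cycle or a long root element of $T$, found using (G5), otherwise.

If $T$ is abelian, it lies in the regular normal subgroup of $P$, so $|\mathcal C|<m$. Otherwise the conjugates of $T$ generate their direct product, so there are at most $\log_2|P|$ of them. A long root element differs from the identity by a map of rank at most two on the natural space $V$. Its class in $T$ therefore has at most $|V|^4$ elements. The number of 3-cycles is also polynomial, and $|\mathrm{Out}(T)|=O(\log|T|)$. Thus $|\mathcal C|=m^{O(1)}$ in every case.

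A nontrivial normal subgroup of a primitive group is transitive, so $\langle\mathcal C\rangle$ is transitive.

**Lemma B.3.** *For distinct $h,h'\in\mathcal C$, possibly after exchanging them, some $\tau\in\mathcal C^{t+1}$ with $\tau_0=h$ has at least $m^\varepsilon$ witnesses.*

*Proof.* **Grids, and Cameron groups with $k>10S$.** Here $\mathcal C$ lies in the product of the alternating factors and contains the 3-cycles of each factor. Choose a factor and a letter $a$ with $a^h\ne a^{h'}$. We may assume that $a^h\ne a$.

Let $a'=(a^h)^{h'^{-1}}$, which differs from $a$. Choose further letters $b_0,\dots,b_S$, and include the 3-cycles $(a\ b_j\ b_0)$, $1\le j\le S$, in $\tau$. A point is a witness if its subset in this factor contains $a$ and avoids $a^h,a',b_0,\dots,b_S$.

In a grid this gives a whole row or column, of size greater than $m^\varepsilon$. In a Cameron group it gives a fraction at least $3^{-S-3}/k$ of all points. As $P$ is not a giant, $k\le2\sqrt m$, and this suffices.

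**The remaining groups.** Every nonidentity element of $\langle\mathcal C\rangle$ moves at least $\delta m$ points, where $\delta=1/(10S)$. For groups other than Cameron groups this follows from (G4). For a Cameron group, an element sending a letter $a$ to $c\ne a$ moves all subsets containing $a$ but not $c$. These are a fraction at least $1/k\ge\delta$.

Hence $h$ and $h'$ differ on at least $\delta m$ points. We may assume that $h$ moves at least half of those points.

For $A\subseteq\Gamma$, let $f(A)=\mathbb E|A^g\setminus A|$, where $g$ is uniform in $\mathcal C$. This function is symmetric under complementation, submodular, and $P$-invariant. Among nonempty proper sets minimizing $f$, choose a smallest one, $A$. Then $|A|\le m/2$.

If an image $A^g$ meets $A$, their union is proper, so submodularity makes their intersection a minimizer as well. Thus $A^g=A$. By primitivity, $A$ is a singleton. Consequently $f\ge\delta$ on every nonempty proper set.

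A random element of $\mathcal C$ therefore fails to preserve a given nonempty set of size at most $S$ with probability at least $\delta/S$. Draw $\tau_1,\tau_2,\dots$ independently. For each point, the expected number of draws until its orbit has more than $S$ points is at most $S^2/\delta=t/2$. By Markov's inequality and averaging, some tuple has at least $\delta m/4\ge m^\varepsilon$ witnesses. ∎

### B.4 The Procedure

At level $S$, give each $h\in\mathcal C$ the key
$$\{[\tau,y]:\tau\in\mathcal C^{t+1},\ \tau_0=h\}.$$
Try the levels $S=S_0,\dots,\lfloor(\ln\ln m)^2\rfloor$ until all keys are distinct. Fail if this never happens.

The key of $g^{-1}hg$ for $y^g$ equals the key of $h$ for $y$. The level reached is therefore constant on orbits. At a successful level, the keys give an injective labeling of $\mathcal C$. Let $\Lambda(y)$ consist of the elements of $P$ that take this labeling to its least image under conjugation.

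Then $\Lambda(y^g)=g^{-1}\Lambda(y)$. Also, $\Lambda(y)$ is a coset of the centralizer in $P$ of the transitive group $\langle\mathcal C\rangle$. This centralizer is semiregular, so it has at most $m$ elements.

Suppose $h$ and $h'$ have equal keys. The tuple $\tau$ of Lemma B.3, which does not depend on $y$, then satisfies $[\tau,y]=[\tau',y]$ for some $\tau'\in\mathcal C^{t+1}$ beginning with $h'$. By Lemma B.2 and a union bound, level $S$ fails with probability at most
$$|\mathcal C|^{t+2}m^{-\varepsilon1.3^S/20}=m^{O(S^3)-\varepsilon1.3^S/20}.$$
The next level costs $m^{O(S^3)}$. Summing over levels gives expected time $m^{O(1)}$. The estimate at the last level gives the asserted failure probability. ∎

## C Proof of Theorem 3.4

Let $E(G)$ be the largest number such that every $G$-orbit has probability at most $e^{-E(G)}$ under every $\beta$-soft distribution. We have
$$E(G)\ge2\gamma\ln(1+n),\qquad E(G)\ge E(K)-\ln|G:K|,\qquad E(G)\ge\sum_OE(G^O). \tag{3}$$
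Here $K\le G$, and $O$ ranges over the orbits on $\Omega$. The first inequality is Lemma 2.2. The second holds because a $G$-orbit is a union of at most $|G:K|$ orbits of $K$. The third follows by exposing the sets $O$ one at a time.

For $N\trianglelefteq G$, regard $G$ as a group with operators $N$, acting by conjugation. Take a composition series of this group with operators. Let $z(G,N)$ be the product of the orders of the factors on which $N$ acts trivially. This is well defined by the Jordan–Hölder theorem, and it has three properties.

- We have $|G:N'|\le z(G,N)$, since $N$ acts trivially on $G/N$ and $N/N'$.
- If $K\trianglelefteq G$, $K_0\trianglelefteq K$, and $K_0\le N$, then $z(G,N)\le|G:K|\,z(K,K_0)$. Indeed, refine a series through $K$ to a series for the smaller set of operators.
- We have $z(G,N)\le\prod_Oz(G^O,N^O)$. Indeed, filter $G$ by fixing successive orbits pointwise. Each quotient is a normal subgroup of the corresponding $G^O$.

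It suffices to prove, for transitive $N$, that
$$\ln z(G,N)\le C_0\big(E(G)-\gamma\ln(1+n)\big). \tag{4}$$
We use induction on $n$. By (3), we can choose $C_0\ge1/\gamma$ so that (4) holds for $n\le n_0$. The requirements on $n_0$ below do not depend on $C_0$. For $n>n_0$, apply Theorem 3.1 and let $K$ be the kernel on the blocks.

**Coarse and rigid systems.** Let $K_0=K\cap N$. Its orbits form a block system with $j\ge m$ blocks. Let $K_1\le K$ be the kernel on this finer system. Then $K_0\trianglelefteq K_1$, and these two groups have the same orbits.

Since $[K,N]\le K_0$, the actions of $K$ and $N$ on the $j$ blocks commute. The action of $N$ is transitive, so that of $K$ is semiregular. Thus
$$|K:K_1|\le j\le|N:K_0|\le|P|,$$
and $|G:K_1|\le|P|^2$. Apply induction on each orbit $O$ of $K_1$, and then (3):
$$\begin{aligned}
\ln z(G,N)&\le2\ln|P|+C_0\Big(\sum_OE(K_1^O)-\gamma j\ln(1+n/j)\Big)\\
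&\le C_0\big(E(G)+4\ln|P|-\gamma m\ln(1+n/m)\big).
\end{aligned}$$
We used that $j\ln(1+n/j)$ increases with $j$. It remains to check that
$$4\ln|P|+\gamma\ln(1+n)\le\gamma m\ln(1+n/m).$$

For a coarse system, the left side is at most $(4\varepsilon+0.6\gamma)m\ln n=0.8\gamma m\ln n$. The right side is at least $(1-\varepsilon)\gamma m\ln n$.

For a rigid system, the left side is $o(m)$, by (G4) or by $|P|\le m_1!\,m_2!$. The right side is at least $\gamma m\ln2$. This proves (4) in both cases.

**Exchangeable systems.** We first show that $A_m\le N$. The image of $N$ on the blocks is transitive and normal in a giant, so it contains $A_m$. Choose $g\in N$ sending $\{1,2,3\}$ to $\{4,5,6\}$.

The commutator of $g$ with $(1\,2\,3)$ lies in $N$ and is supported on the first six blocks. On the first three, it acts as a 3-cycle with trivial coordinates. Its commutator with $(1\,7\,8)$ is a 3-cycle of $A_m$ lying in $N$. By normality, $A_m\le N$.

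Taking commutators with $(1\,4\,5)$ now shows that $N$ contains all elements with coordinates $a$ and $a^{-1}$ in two positions and $1$ elsewhere, for $a\in L$. In particular, $N\cap L^m$ projects onto $L$ in each coordinate.

We next claim that
$$z(G,N)\le2z(H,L)^2. \tag{5}$$
The quotient $G/K$ contributes at most $2$, and $K/(K\cap L^m)$ contributes at most $|H:L|$. Filter $K\cap L^m$ using the part below $L$ of a chief series of $H$. For each chief factor $V$, the corresponding quotient embeds in $V^m$. There are two cases.

If $L$ acts trivially on $V$, then $V$ is elementary abelian. Over any prime field, the natural permutation module of $A_m$ has at most two trivial composition factors. The contribution of this quotient is therefore at most $|V|^2$.

Otherwise, $L$ acts trivially on no composition factor of $V$ as a group with operators $L$. This is because $V$ is a direct product of minimal $L$-invariant subgroups that are conjugate under $H$. Filter the subgroup of $V^m$ one coordinate at a time. Each quotient is an $L$-invariant, hence normal, subgroup of $V$. So even $N\cap L^m$ acts trivially on no composition factor, and the contribution is $1$.

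Multiplying these contributions proves (5). By induction and $C_0\gamma\ge1$,
$$\ln z(G,N)\le\ln2+2C_0\big(E(H)-\gamma\ln2\big)\le2C_0E(H).$$

Finally, the $G$-orbit of a state determines the multiset of $H$-orbits of its blocks. Condition on all blocks but five. Membership in a given $G$-orbit then leaves at most $5!$ possibilities for their five $H$-orbits. Hence
$$E(G)\ge5E(H)-\ln120 .$$
For $n>n_0$, (3) gives $E(G)\ge4\ln120$, so $E(H)\le E(G)/4$. Therefore $\ln z(G,N)\le C_0E(G)/2$, which implies (4) by (3). ∎

## D Proof of Theorem 4.1

Every choice of case depends only on the group and the orbit of the state. Correctness follows by induction from the reductions of Section 4.1.

Let $T(n)$ be the supremum of the expected running time over all groups of degree at most $n$ and all $\beta$-soft distributions. We exclude the initial polynomial-time conversion of the generators. The same bound then holds for mixtures.

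Suppose a recursive call receives the contents of a set $B$, and both its group and the rearrangement of those contents are determined by $x$ outside $B$. Its expected cost is at most $T(|B|)$, because conditioning and permuting preserve softness. This applies to each call in chaining. For an intransitive group with orbit sizes $n_i$, the expected cost is thus at most
$$\sum_iT(n_i)+n^{O(1)}. \tag{6}$$

Now let $G$ be transitive and put $b=n/m$. In cases 1–3, fix a block $B$ and condition on $x$ outside $B$. In the branch for a coset $gK$, exactly one chaining call receives the contents of $B$. Its group and rearrangement are determined by $g$ and the conditioning. We charge $B$ for this call in every branch that can occur for *some* value of $x$ on $B$.

**Cases 1 and 3.** Given all other blocks, a key takes each value with probability at most $m^{-2}$. In case 1 this follows from Lemma 2.2, since $b\ge\sqrt n$ and $m\le n^\varepsilon$. In case 3 it follows from Theorem 3.4 applied to $L\trianglelefteq H$.

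The number $Y$ of orderings consistent with the keys equals the number of permutations preserving the keys. Exposing the keys in turn shows that a permutation with $c$ cycles preserves them with probability at most $m^{-2(m-c)}$. Therefore
$$\mathbb EY\le\prod_{i=1}^{m-1}(1+i/m^2)\le e .$$

Every ordering that can occur under our conditioning is obtained by inserting $B$ into a consistent ordering of the other blocks. The number of those orderings is determined by the conditioning and is at most $Y$. Thus the expected charge to $B$ is at most $emT(b)$. The total over all blocks is at most $em^2T(b)$. Computing the keys in case 3 adds $mT(b)$. The remaining work has expectation $n^{O(1)}\mathbb EY$.

**Case 2.** Condition on all variables except one in each block. The vector of parities is then $\beta$-soft, so Theorem 3.3 applies. Since $n\le m^{1/\varepsilon}$, its failure probability multiplied by the time in (G1) is bounded.

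Given $x$ outside $B$, the parity vector has two possible values, each producing at most $m$ branches. The recursive calls therefore cost at most $2m^2T(b)$ in expectation.

**Case 4.** The branches do not depend on $x$. By (1), there are at most $m^{2C_0}$ of them. Each makes $m$ calls of expected cost at most $T(b)$, and descending takes polynomial time.

In all four cases, the expected cost is at most
$$m^{C}T(n/m)+n^{C}\qquad(m\ge2) \tag{7}$$
for a constant $C$, which we also take to cover (6). Induction using (6) and (7) gives $T(n)=O(n^{C+2})$. ∎

## E Proof of Corollary 4.2

Let $\alpha$ be the bound on $\sum_{f\ni u}|w_f|\,|f|^2$. Mixed differences of a clause indicator in distinct variables lie in $\{0,\pm1\}$. Thus $\pi$ is $\alpha$-soft. For each $u$, also,
$$\sum_{v,w}\|\partial_u\partial_v\partial_w\ln\pi\|_\infty\le\alpha ,$$
where $u,v,w$ are distinct.

Condition on the state before the last sweep. The state produced by that sweep has log-probability
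$$\sum_v\big(x(v)\theta_v-\ln(1+e^{\theta_v})\big).$$
Here $\theta_v$ is $\partial_v\ln\pi$, evaluated at the new values before $v$ and the old values after $v$. The first two derivatives of $\ln(1+e^\theta)$ are bounded by $1$, so
$$|\partial_u\partial_w\ln(1+e^{\theta_v})|\le\|\partial_u\partial_w\theta_v\|_\infty+\|\partial_u\theta_v\|_\infty\|\partial_w\theta_v\|_\infty .$$
Summing shows that this distribution is $(4\alpha+\alpha^2)$-soft. After the random symmetry, $x$ is drawn from a mixture of such distributions. Theorem 4.1 gives (a), since the weight of an orbit is its size times the weight of one member.

Flipping a specified bit preserves softness. We can therefore canonize all $n$ neighbors of $x$ in expected polynomial time. Adding the Gibbs transition probabilities for states with equal representatives, including $x$ itself, gives (b).

For (c), charge each piece of nonrecursive work the worst-case bound used in Appendices B.4 and D. Equivalent inputs reach the same levels and have the same numbers of orderings. Their recursive calls can be paired so that paired calls have the same group and equivalent states. By induction, the total charge is constant on orbits.

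First canonize $x$ and record its charge. Then run the algorithm on $x'$, and answer no if it would exceed that charge. Otherwise compare the two representatives. The expected time is polynomial, however $x'$ was chosen. ∎
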